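# High-dimensional Bayesian Tobit regression with Horseshoe prior when almost every response is censored

Claude

*Autonomous unpublished manuscript*

**Abstract.** A high detection limit leaves few responses uncensored. We ask how many are needed by the fractional posterior for sparse Tobit regression with the Horseshoe prior. For Gaussian covariates, with $m$ of the $n$ responses uncensored on average, we prove a concentration rate whose effective sample size is $m\log(n/m)$. When $m/n\to0$, we find the exact minimax risk and the exact limit of the posterior at the critical sample size. For a signal of norm $r$ with $s$ coefficients of equal magnitude among $p$, the ordinary posterior becomes consistent as soon as any method can be informative, at $m\log(n/m)\sim(1+r^{-2})s\log(p/s)$. This can happen with fewer uncensored responses than nonzero coefficients. Raising the likelihood to a power $\alpha<1$ splits the transition in two when the noise variance is known. Recovery starts at the same point, but consistency needs $1/\alpha$ times as much information. In between, the posterior keeps an explicit fraction of the true coefficients and inflates them. A prior on the variance removes this intermediate phase and gives a posterior whose error is within a factor $1/\alpha$ of the exact minimax risk.

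## 1 Introduction

Many measurements are reported only when they exceed a detection limit, as is common for concentrations of contaminants (Helsel, 2011). The model of Tobin (1958) treats such a response as a censored Gaussian linear regression. When the limit is high, a large sample may contain very few measured responses, although the covariates are recorded for every unit.

In high dimensions, Jacobson and Zou (2024) studied penalized Tobit likelihoods. On the Bayesian side, which goes back to Chib (1992), Mai (2025) combined the Horseshoe prior (Carvalho et al., 2010) with a fractional posterior (Bhattacharya et al., 2019; Alquier and Ridgway, 2020). That paper gives the rate $s\log(p/s)/n$ in Rényi divergence, after setting the detection limit to zero. This rate does not show what censoring costs. In the critical regime studied below, a Rényi bound of this order is satisfied even by the true vector with its sign reversed.

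Two other lines of work are close to our question. In logistic regression with rare events, the information is of the order of the number of events (Wang, 2020; see Wang et al., 2026, for sparse models), and the events act through their mean covariate (Owen, 2007). With a Gaussian response, an observation from the far tail is more informative than a typical one. At the level of Fisher information this is classical, and it underlies selective genotyping (Lander and Botstein, 1989).

The second line concerns all-or-nothing transitions. Reeves et al. (2019) proved one for sparse linear regression. Luneau et al. (2020) treated generalized linear models, with a fixed link, $s/p\asymp p^{-\lambda}$ for some $\lambda<1/9$, and an untempered posterior whose prior is the true law of the signal. These results do not cover a diverging detection limit, a continuous shrinkage prior, or tempering.

We ask how many uncensored responses the Horseshoe posterior needs, and what tempering does when they are scarce. We first prove a concentration rate for every nonnegative detection limit, and then compute the exact minimax risk under heavy censoring. Our main result describes the posterior at the critical sample size, for every sparse signal of a given norm and every $\alpha\in(0,1]$. It places no condition on the sparsity beyond $s\to\infty$ and $s/p\to0$. One might expect tempering to act like a reduction of the sample size by the factor $\alpha$. This is correct when the variance has a prior and false when it is known.

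Section 2 contains the model and the results. Section 3 evaluates the limits in an example, and Section 4 concludes. The proofs are in Appendix A.

## 2 Bayesian sparse Tobit regression with a high detection limit

### 2.1 The model

We observe $n$ independent copies $(y_i,X_i)$ of
$$
y=\max\{X^\top\beta_0+\epsilon,\,c\},\qquad X\sim N(0,\Sigma),\quad \epsilon\sim N(0,1),
$$
where $X\in\mathbb R^p$ and $\epsilon$ are independent and $c\ge0$ is known. The vector $\beta_0$ is supported in a set $S$ of size $s\ge1$. We write $\|\cdot\|$ for the Euclidean norm, $\beta_T$ for $\beta$ with the entries outside $T$ set to zero, and $\phi,\Phi$ for the standard normal density and distribution function. Put
$$
r^2=\beta_0^\top\Sigma\beta_0,\qquad v=1+r^2,\qquad q=\Phi(-c/\sqrt v),\qquad m=nq,\qquad \ell=\log(p/s).
$$
The uncensored observations form the set $U=\{i:y_i>c\}$, whose size $M$ has mean $m$. Up to a constant, the likelihood is
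$$
L_n(\beta,\sigma)=\prod_{i\in U}\frac1\sigma\exp\Big\{-\frac{(y_i-X_i^\top\beta)^2}{2\sigma^2}\Big\}\prod_{i\notin U}\Phi\Big(\frac{c-X_i^\top\beta}{\sigma}\Big).
$$

### 2.2 Method

Under the Horseshoe prior $\pi_{HS}$, the scales $\tau,\lambda_1,\dots,\lambda_p$ are independent standard half-Cauchy variables. Given the scales, the $\beta_j$ are independent $N(0,\tau^2\lambda_j^2)$. For $\alpha\in(0,1]$, the fractional posterior is $d\pi_{n,\alpha}\propto L_n^\alpha\,d\pi$. We consider two priors $\pi$.

- **Fixed variance:** $\beta\sim\pi_{HS}$ and $\sigma=1$.
- **Free variance:** $\beta\sim\pi_{HS}$ and, independently, $\sigma^2\sim\text{Inv-Gamma}(a_0,b_0)$, with $a_0,b_0>0$ fixed.

Mai (2025) uses the first for theory and the second for computation. Neither depends on $s$ or $r$.

### 2.3 Theoretical results

**Assumption 1.** The matrix $\Sigma$ is positive definite with diagonal entries at most 1. Moreover $\|\beta_0\|_\infty\le R$, $r\le R$ and $m\ge1$.

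**Theorem 1.** *Under Assumption 1, for every $c\ge0$ and $\alpha\in(0,1)$, the fixed-variance posterior satisfies*
$$
\mathbb E\int\min\{\|\Sigma^{1/2}(\beta-\beta_0)\|^2,1\}\,\pi_{n,\alpha}(d\beta)\le\frac{C}{\alpha(1-\alpha)}\,\frac{s\log(np)}{m\log(n/m)},
$$
*where $C$ depends only on $R$.*

At $c=0$ we have $m=n/2$. The theorem then bounds the prediction error without the pointwise conditions on the log-likelihood ratio in Assumption 3 and Corollary 2.1 of Mai (2025). As $c$ grows, each uncensored response is worth about $\log(n/m)$ ordinary observations.

The sharp results concern the following regime.

**Assumption 2.** We have $\Sigma=I_p$, and $r=\|\beta_0\|>0$ is fixed. As $n\to\infty$, each of $c$, $m$, $s$ and $p/s$ tends to infinity.

We measure the available information by
$$
\eta_n=\frac{m\log(n/m)}{(1+r^2)\,s\log(p/s)}.
$$
We call $\beta_0$ *flat* if it has $s$ nonzero entries, all of magnitude $r/\sqrt s$.

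**Theorem 2.** *Under Assumption 2, if $\log c=o(m)$, then*
$$
\inf_{\hat\beta}\ \sup_{\|\beta_0\|_0\le s,\ \|\beta_0\|=r}\mathbb E\|\hat\beta-\beta_0\|^2=(1+o(1))\min\Big\{r^2,\frac1{\eta_n}\Big\}.
$$
*The lower bound does not need $\log c=o(m)$. If $\limsup r^2\eta_n<1$, it holds with the supremum restricted to flat signals.*

In this regime the rate of Theorem 1 is therefore optimal whenever $\log(np)=O(\log(p/s))$. The exact constant is attained by thresholding a weighted mean of the uncensored covariates, an inverse-regression estimator in the spirit of Li (1991) and Bousebata et al. (2023).

To state the main result, let $v_\alpha=r^2+1/\alpha$. For $\omega\in[0,r^2]$ define
$$
\begin{aligned}
\text{fixed variance:}&\quad \gamma(\omega)=\min\Big\{\frac{v_\alpha}{v},\frac r{\sqrt\omega}\Big\},&& G(\omega)=\frac{(v-\gamma(\omega)\omega)^2}{v_\alpha-\gamma(\omega)^2\omega};\\
\text{free variance:}&\quad \gamma(\omega)=1,&& G(\omega)=\alpha(v-\omega).
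\end{aligned}
$$
For $T\subseteq S$ and $\eta>0$, put
$$
\omega_T=\|\beta_{0,T}\|^2,\qquad J(T)=\eta\,G(\omega_T)+\frac{|T|}s,\qquad J^*=\min_{T\subseteq S}J(T).
$$

**Theorem 3.** *Let Assumption 2 hold with $\eta_n\to\eta\in(0,\infty)$. Fix $\alpha\in(0,1]$ and $\varepsilon>0$. For either prior, the following event has posterior probability tending to one in probability: there is a set $T\subseteq S$, which may depend on $\beta$, such that*
$$
J(T)\le J^*+\varepsilon,\qquad \|\beta_S-\gamma(\omega_T)\beta_{0,T}\|\le\varepsilon,\qquad \big|\sigma^2+\|\beta\|^2-v\big|\le\varepsilon. \tag{1}
$$
*For free variance and $\alpha<1$, one may add the condition $\|\beta_{S^c}\|\le\varepsilon$.*

A posterior draw thus selects a nearly optimal set of true coefficients and multiplies them by $\gamma$. The last condition in (1) explains why the two priors differ.

- The censored observations rule out $\sigma^2+\|\beta\|^2>v+\varepsilon$, since such parameters predict far too many detections. The uncensored observations push the parameter up to this boundary.
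- With free variance and $\alpha<1$, the part of $v$ that the selected coefficients leave unexplained goes into $\sigma^2$.
- With fixed variance it must go into $\beta$. It produces spurious coefficients or, when $\alpha<1$, inflated true ones.

For flat signals the phase diagram is explicit. In the corollaries, convergence means that the posterior concentrates, in probability, at the stated limit.

**Corollary 2.1.** *In the setting of Theorem 3, let $\beta_0$ be flat and put*
$$
\kappa=r^2\eta=\lim\frac{m\log(n/m)}{(1+r^{-2})\,s\log(p/s)}.
$$

*(a) For fixed variance and $\kappa\neq1$, we have $\|\beta\|\to r$ and $\|\beta-\beta_0\|^2\to2r^2(1-z)$, where*
$$
z=\begin{cases}0,&\kappa<1,\\[2pt] \dfrac{\alpha\kappa(1+r^2)}{1+\alpha\kappa r^2},&1<\kappa<1/\alpha,\\[8pt] 1,&\kappa\ge1/\alpha.\end{cases}
$$
*If $\kappa>1$, then $\|\beta-z^{-1}\beta_{0,T}\|\to0$ for a set $T\subseteq S$ with $|T|/s\to z^2$.*

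*(b) For free variance and $\alpha<1$, we have $\|\beta\|\to0$ and $\sigma^2\to1+r^2$ if $\kappa<1/\alpha$. If $\kappa>1/\alpha$, then $\|\beta-\beta_0\|\to0$ and $\sigma^2\to1$.*

By Theorem 2, when $\kappa<1$ no estimator improves asymptotically on zero over all flat signals. The ordinary fixed-variance posterior therefore has the optimal threshold. For general signals we obtain the following.

**Corollary 2.2.** *In the setting of Theorem 3, for free variance and $\alpha<1$,*
$$
\pi_{n,\alpha}\Big(\|\beta-\beta_0\|^2\le\min\Big\{r^2,\frac1{\alpha\eta}\Big\}+\varepsilon\Big)\to1\quad\text{in probability}.
$$

With the value $\alpha=0.99$ suggested in Mai (2025), this is within about one percent of the exact minimax risk, without knowledge of $s$, $r$ or the noise variance.

**Remark 1.** Let $\Sigma=I_p$ and $\|\beta\|\le r$. The laws of $(y,X)$ under $\beta$ and $\beta_0$ share mass at least $1-2q$, on the event $y=c$. As $q\to0$, their $\alpha$-Rényi divergence is therefore $O(m/n)$. In Theorem 3 we have $m=o(s\ell)$, so a bound of order $s\ell/n$ holds at $\beta=0$ and at $\beta=-\beta_0$. For this reason the proof of Theorem 1 conditions on the censoring pattern before it applies the usual argument for fractional posteriors.

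## 3 Numerical illustration

Table 1 evaluates Corollary 2.1 at $r=1$. The entries are exact limits, not simulation results.

*Table 1. Limit of $\|\beta-\beta_0\|^2$ under the posterior, for a flat signal with $r=1$.*

| Variance | $\alpha$ | $\kappa=1/2$ | $\kappa=3/2$ | $\kappa=3$ | $\kappa=5$ |
|---|---|---|---|---|---|
| fixed | 1 | 2 | 0 | 0 | 0 |
| fixed | 1/2 | 2 | 2/7 | 0 | 0 |
| fixed | 1/4 | 2 | 10/11 | 2/7 | 0 |
| free | 1/2 | 1 | 1 | 0 | 0 |
| free | 1/4 | 1 | 1 | 1 | 0 |

For example, at $\alpha=1/4$ and $\kappa=3/2$, a fixed-variance draw keeps about 30% of the true coefficients and multiplies each by $11/6$.

If $n\asymp p$, the threshold $\kappa=1$ corresponds to $m\sim(1+r^{-2})s$, with no logarithmic factor. If $r=1$, $s\asymp p^{1/2}$ and $n\asymp p^2$, it corresponds to $m\sim2s/3$. The ordinary fixed-variance posterior is then consistent with $0.7s$ uncensored responses.

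## 4 Conclusion

With Gaussian covariates, sparse Tobit regression has effective sample size $m\log(n/m)$, and the Horseshoe posterior reaches the resulting threshold without tuning. Near that threshold, the effect of tempering depends on the treatment of the variance. A free variance delays recovery, whereas a fixed variance keeps the optimal onset and inflates the selected coefficients.

Our results use the Gaussian tails of the design, a bounded signal norm and a known intercept. Some error terms in Theorem 3 are bounded only at logarithmic speed, so the limits may need very large samples to be accurate. An unknown intercept, exact limits for correlated designs and the boundary $\kappa=1$ remain open.

## Appendix A. Proofs

Lemmas 1 and 2 are in Section A.1. The symbol $C$ denotes a constant that may change between lines, and $g$ denotes a standard normal variable.

**Proof of Theorem 1.** Constants here depend only on $R$. Put $\theta=\Sigma^{1/2}\beta$, $\tilde X=\Sigma^{-1/2}X$, $h(t)=\phi(t)/\Phi(-t)$, and
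$$
t_\beta=\frac c{\sqrt{1+\|\theta\|^2}},\quad u_\beta=\frac{\theta}{\sqrt{1+\|\theta\|^2}},\quad q_\beta=\Phi(-t_\beta),\quad x=\log\frac{q_\beta}q.
$$
A subscript $0$ refers to $\beta_0$. Under $\beta$, the mean of $\tilde X$ given $y>c$ is $\mu_\beta=h(t_\beta)u_\beta$. Define
$$
\psi(x)=\min\{x^2,|x|\},\qquad D(\beta)=\psi(x)+\|\mu_\beta-\mu_0\|^2 .
$$

*Step 1: $D$ controls the loss.* Let $\Delta=|t_\beta-t_0|$. By Lemma 2(iii), $|x|=|\int_{t_0}^{t_\beta}h|\ge\Delta(1+t_0)/6$. Also $\Delta\le c=\sqrt v\,t_0$. Hence $\Delta^2\le36x^2$ and $\Delta^2\le6\sqrt v|x|$, so $\Delta^2\le C\psi(x)$. Since $h$ is 1-Lipschitz and $\|u_\beta\|<1$,
$$
h(t_0)\|u_\beta-u_0\|\le\|\mu_\beta-\mu_0\|+\Delta\le C\sqrt{D(\beta)}.
$$
The inverse map $u\mapsto u/\sqrt{1-\|u\|^2}$ is Lipschitz on each centred ball of radius less than one, and $\|u_0\|\le R/\sqrt{1+R^2}$. Thus $\min\{\|\theta-\theta_0\|,1\}\le C\|u_\beta-u_0\|$. Finally, $\log(1/q)=\log2+\int_0^{t_0}h\le3h(t_0)^2$. Together these give
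$$
\log(n/m)\min\{\|\theta-\theta_0\|^2,1\}\le C D(\beta). \tag{2}
$$

*Step 2: a conditional moment bound.* Let $f_\beta$ be the density of $(y,\tilde X)$ given $y>c$. Its $\tilde X$-marginal is proportional to $e^{-\|\tilde x\|^2/2}\Phi(\tilde x^\top\theta-c)$, a standard Gaussian density times a log-concave function. Every such density has covariance at most the identity (Brascamp and Lieb, 1976). This also applies to its exponential tilts, so its cumulant generating function is at most $\lambda^\top\mu_\beta+\|\lambda\|^2/2$. Hölder's inequality with $\lambda=\mu_0-\mu_\beta$ gives
$$
\int f_\beta^\alpha f_0^{1-\alpha}\le\Big(\int f_\beta e^{(1-\alpha)\lambda^\top\tilde x}\Big)^{\alpha}\Big(\int f_0e^{-\alpha\lambda^\top\tilde x}\Big)^{1-\alpha}\le e^{-\alpha(1-\alpha)\|\mu_\beta-\mu_0\|^2/2}.
$$
The corresponding integral for the laws given $y=c$ is at most one. For $\Lambda=L_n(\beta,1)/L_n(\beta_0,1)$ it follows that
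$$
\mathbb E[\Lambda^\alpha\mid U]\le b^\alpha e^{-\alpha(1-\alpha)M\|\mu_\beta-\mu_0\|^2/2},\qquad b=\Big(\frac{q_\beta}q\Big)^M\Big(\frac{1-q_\beta}{1-q}\Big)^{n-M}.
$$
Let $m'=(n-M)q/(1-q)$. The inequality $\log t\le t-1$ gives
$$
\log b\le(M-m')x-m'(e^x-1-x).
$$
Since $q\le1/2$, we have $|M-m'|\le2|M-m|$ and $|m'-m|\le|M-m|$. Also $e^x-1-x\ge\psi(x)/3$. On $\Omega=\{|M-m|\le m/24\}$ we therefore have
$$
m'(e^x-1-x)\ge\frac{m\psi(x)}4,\qquad |M-m'||x|\le\frac{m\psi(x)}{12}+\frac{12(M-m)^2}m.
$$
With $A=\alpha(1-\alpha)m/6$, this shows that on $\Omega$, for all $\beta$,
$$
\mathbb E[\Lambda^\alpha e^{AD(\beta)}\mid U]\le e^{12(M-m)^2/m}. \tag{3}
$$

*Step 3: the posterior.* We now argue as in Bhattacharya et al. (2019) and Alquier and Ridgway (2020). By Jensen's inequality,
$$
A\int D\,d\pi_{n,\alpha}\le\log\int\Lambda^\alpha e^{AD}d\pi_{HS}-\log\int\Lambda^\alpha d\pi_{HS}.
$$
By (3), the first term, multiplied by $\mathbf 1_\Omega$, has expectation at most $12$. Let $\mathcal B$ be the ball of radius $(np)^{-1/2}$ around $\beta_0$. The second term is at most $-\log\pi_{HS}(\mathcal B)$ plus the prior average over $\mathcal B$ of $(-\log\Lambda)_+$.

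Censoring does not increase Kullback–Leibler divergence, $\mathbb E(\log\Lambda)_+\le\mathbb E\Lambda=1$, and the eigenvalues of $\Sigma$ are at most $p$. So on $\mathcal B$,
$$
\mathbb E(-\log\Lambda)_+\le n\|\theta-\theta_0\|^2/2+1\le 3/2.
$$
Lemma 1 gives $-\log\pi_{HS}(\mathcal B)\le Cs\log(np)$. With (2), this proves the bound on $\Omega$. The complement contributes at most $\mathbb P(\Omega^c)\le576/m$, which is absorbed because $\log(n/m)\le\log(np)$. ∎

The remaining proofs use Assumption 2. Given $\mathbf y=(y_1,\dots,y_n)$, the rows $X_i$ are independent, and for $i\in U$,
$$
X_i=\frac{y_i}{v}\beta_0+\xi_i,\qquad \xi_i\sim N\big(0,I_p-\beta_0\beta_0^\top/v\big). \tag{4}
$$
Chebyshev's inequality, Lemma 2(i) and $\log(1/q)\sim c^2/(2v)$ give
$$
\frac Mm=1+o_P(1),\qquad \frac1M\sum_{i\in U}(y_i-c)^2=O_P(1),\qquad N:=\frac{mc^2}{v^2}\sim2\eta_ns\ell. \tag{5}
$$

**Proof of Theorem 2.** We adapt the argument for sparse normal means (Donoho et al., 1992). The lower bound uses a change of measure, as in Scarlett and Cevher (2017).

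*Upper bound.* The zero estimator has risk $r^2$. For the other bound, when $M\ge1$ let $\tilde\beta=v\sum_Uy_iX_i/\sum_Uy_i^2$. By (4), given $\mathbf y$, each $\tilde\beta_j$ is Gaussian with mean $\beta_{0j}$ and variance at most $\varsigma^2=v^2/(Mc^2)$. Soft-threshold it at $\varsigma\sqrt{2\ell}$.

A coordinate in $S$ then has risk at most $\varsigma^2(1+\sqrt{2\ell})^2$. By Lemma 2(ii), the other coordinates have total risk at most $2s\varsigma^2$. For $M\ge1$ we have $1/M\le1/(M+1)+3/\{(M+1)(M+2)\}$, so $\mathbb E[M^{-1};M\ge1]\le1/m+3/m^2$. The risk on $\{M\ge1\}$ is thus at most $(2+o(1))s\ell/N\sim1/\eta_n$. On $\{M=0\}$ use zero, which adds at most $r^2e^{-m}=o(1/N)$.

*Lower bound.* Fix $\delta\in(0,1)$ and let $a^2=\min\{r^2/s,\,2(1-\delta)\ell/N\}$. Choose $s-1$ disjoint blocks of size $\lfloor p/s\rfloor$ in $\{2,\dots,p\}$. In each block, independently, place the value $a$ at a uniformly chosen position. Set $\beta_{01}=\{r^2-(s-1)a^2\}^{1/2}$, so that $\|\beta_0\|=r$. If $\limsup r^2\eta_n<1-\delta$, this signal is flat for large $n$.

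Fix a block and condition on the part $\beta^\circ$ of the signal outside it. Let $P_j$ be the law of the data when the position is $j$. Let $Q$ be the Tobit law with coefficient $\beta^\circ$ and noise variance $1+a^2$. We claim that, under $P_j$,
$$
\log\frac{dP_j}{dQ}\le(1-\delta)\ell+o_P(\ell). \tag{6}
$$

Put $e_i=(aX_{ij}+\epsilon_i)/\sqrt{1+a^2}$ and $g_i=(X_{ij}-a\epsilon_i)/\sqrt{1+a^2}$. The $g_i$ are standard normal and independent of all the $e_i$ and $y_i$. An uncensored observation contributes
$$
\tfrac12\{e_i^2-\epsilon_i^2+\log(1+a^2)\}\le\frac{a^2}2(e_i^2+1)+\frac{ae_ig_i}{1+a^2}.
$$
Given $y_i>c$ and its value, $e_i$ has mean $\sqrt{1+a^2}\,y_i/v$ and variance at most one. Since $a\to0$, (5) gives $\sum_U(e_i^2+1)=(1+o_P(1))N$. The cross terms sum to $O_P(a\sqrt N)=O_P(\sqrt\ell)$. The uncensored observations therefore contribute at most $(1-\delta)\ell+o_P(\ell)$.

The censored observations contribute $H=\sum_{i\notin U}\log\{f_i(X_{ij})/\bar f_i\}$, where $f_i(t)=\Phi(c-X_i^\top\beta^\circ-at)$ and $\bar f_i=\int f_i\phi$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\int f\log(f/\bar f)\phi\le\frac12\int(f'^2/f)\phi$. With Lemma 2(iv), it gives
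$$
\mathbb EH\le\frac{na^2}2\,\mathbb E\,\Phi(X^\top\beta_0-c)=\frac{ma^2}2=o(\ell).
$$
Also $\mathbb Ee^{-H}=1$, so $\mathbb EH_+\le\mathbb EH+1=o(\ell)$. This proves (6), uniformly in $j$ and $\beta^\circ$.

Given an estimator, let $\mathcal L$ be the set of positions in the block with $|\hat\beta_j|>\delta a$. Replace it by the empty set if it has more than $1+\delta^{-2}$ elements. If the true position is not in $\mathcal L$, the squared error in the block is at least $(1-\delta)^2a^2$. By (6), the average over $j$ of $P_j(j\in\mathcal L)$ is at most
$$
o(1)+e^{(1-\delta/2)\ell}\,\frac{\mathbb E_Q|\mathcal L|}{\lfloor p/s\rfloor}=o(1).
$$
The Bayes risk is thus at least $(1-o(1))(s-1)(1-\delta)^2a^2$. Let $\delta\to0$ and use (5). ∎

**Proof of Theorem 3.** Constants now depend only on $r,\alpha,\eta$. We work on $\{M\ge1\}$, whose probability tends to one. Bars denote averages over $U$. Put $Z=v\bar X/c$. By (4), (5) and $s/N\to0$,
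$$
\bar y/c=1+o_P(1),\qquad\|Z_S-\beta_0\|=o_P(1). \tag{7}
$$
To a parameter $(\beta,\sigma)$ we attach the quantities
$$
a=\beta^\top\beta_0,\quad\rho=\|\beta_{S^c}\|,\quad d=\rho^2+\frac{\sigma^2}\alpha,\quad V=\sigma^2+\|\beta\|^2,\quad F=\frac{(v-a)^2}d.
$$
We bound the posterior numerator by first moments. As in the random energy model (Derrida, 1981), the matching bound on the denominator comes from extreme values of the noise.

*Step 1: the denominator.* We show that
$$
\log\int L_n^\alpha\,d\pi\ge-s\ell\,\{J^*+o_P(1)\}. \tag{8}
$$
Let $T$ minimize $J$, and write $\omega=\omega_T$ and $\gamma=\gamma(\omega)$. Set
$$
(\rho_*^2,\sigma_*^2)=\begin{cases}(r^2-\gamma^2\omega,\ 1)&\text{for fixed variance},\\ (0,\ v-\omega)&\text{for free variance}.\end{cases}
$$
Let $d_*=\rho_*^2+\sigma_*^2/\alpha$ and $\zeta=\rho_*(v-\gamma\omega)/d_*$. Then $0\le\zeta\le rv$, and substitution gives
$$
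\zeta^2+\frac{\alpha}{\sigma_*^2}(v-\gamma\omega-\rho_*\zeta)^2=\frac{(v-\gamma\omega)^2}{d_*}=G(\omega). \tag{9}
$$

The variables $g_j=\sqrt M\bar X_j$, $j\notin S$, are independent standard normals. Let $I$ index the $K=\max\{1,\lceil\eta\zeta^2s\rceil\}$ largest of them, and note that $K\le Cs$. For fixed $t\in(0,1)$, the number of $g_j$ above $t\sqrt{2\ell}$ is binomial with mean $se^{(1-t^2+o(1))\ell}\gg s$. Hence $\min_Ig_j\ge(1-o_P(1))\sqrt{2\ell}$. By Lemma 2(ii),
$$
\sum_{j\in I}g_j^2\le2K\ell+\sum_{j\notin S}(g_j^2-2\ell)_+=2K\ell+O_P(s).
$$
For the unit vector $u=\mathbf 1_I/\sqrt K$, these bounds and (5) give
$$
Z^\top u=\zeta+o_P(1),\qquad\|Z_I\|=\zeta+o_P(1). \tag{10}
$$

Let $\theta=\gamma\beta_{0,T}+\rho_*u$, so that $\|\theta\|^2+\sigma_*^2=v$. For a small fixed $\delta>0$ define
$$
\mathcal N=\begin{cases}\{\|\beta-(1-\delta)\theta\|\le\delta r,\ \sigma=1\}&\text{for fixed variance},\\ \{\|\beta-\theta\|\le\delta r,\ 3\delta r^2\le\sigma_*^2-\sigma^2\le4\delta r^2\}&\text{for free variance}.\end{cases}
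$$
On $\mathcal N$ we have $V\le v$, $\sigma^2\ge1/2$ and $\|\beta-\theta\|\le2\delta r$. The inverse-gamma density is bounded below on $[1/2,v]$, and $\log p=o(s\ell)$. So Lemma 1 with $k=s+K$ gives
$$
\log\pi(\mathcal N)\ge-(|T|+K)\ell-o(s\ell)=-s\ell\,\{|T|/s+\eta\zeta^2+o(1)\}. \tag{11}
$$

Let $\nu$ be the prior conditioned on $\mathcal N$. By Jensen's inequality,
$$
\log\int L_n^\alpha d\pi\ge\log\pi(\mathcal N)+\alpha\int\log L_n\,d\nu.
$$
With $R_i=y_i-X_i^\top\beta$, we have $-\log L_n\le M\bar R^2/(2\sigma^2)+W$ on $\mathcal N$, where
$$
W=\frac M2\log v+\sum_{i\in U}(R_i-\bar R)^2-\sum_{i\notin U}\log\Phi\Big(\frac{c-X_i^\top\beta}\sigma\Big)\ge0.
$$

We first bound $W$. Fix $(\beta,\sigma)$ with $V\le v$ and $\sigma^2\ge1/2$. The first sum is at most $\sum_U\{R_i-c(1-a/v)\}^2$, which has mean at most $Cm$ by (4) and Lemma 2(i). By Lemma 2(v) and (i), the last term has mean at most
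$$
Cn\,\mathbb E\big[(1+2(Y-c)^2)\mathbf 1_{\{Y>c\}}\big]\le Cm,\qquad Y\sim N(0,V).
$$
The measure $\nu$ depends on the data only through $I$. This set is independent of $\mathbf y$, of the centred rows $X_i-\bar X$ for $i\in U$, and of the censored rows. These variables determine $W$, so $\int W\,d\nu=O_P(m)=o_P(s\ell)$.

Next, $\bar R=(c/v)(v\bar y/c-Z^\top\beta)$. Let $H=(S\cup I)^c$. The measure $\nu$ is invariant under permutations and sign changes of the coordinates in $H$, so
$$
\int(Z_H^\top\beta_H)^2d\nu\le v\|Z_H\|^2/|H|=O_P(1/N).
$$
On the coordinates in $S\cup I$, use (7), (10) and $\|\beta-\theta\|\le2\delta r$. This gives
$$
\alpha\int\frac{M\bar R^2}{2\sigma^2}d\nu\le\eta s\ell\Big\{\frac\alpha{\sigma_*^2}(v-\gamma\omega-\rho_*\zeta)^2+C\delta+o_P(1)\Big\}.
$$
Combine this with (9) and (11). Since $\delta$ is arbitrary, (8) follows.

*Step 2: the region $V>v+\delta$.* Fix $\delta\in(0,1]$ and let $q'=\Phi(-c/\sqrt{v+\delta})$. For $i\in U$, (4) gives $\operatorname{Var}(X_i^\top\beta\mid\mathbf y)\ge\|\beta\|^2/v$. The $i$th factor of $L_n$ therefore has conditional mean at most $(\sigma^2+\|\beta\|^2/v)^{-1/2}\le1$. For $i\notin U$, its conditional mean is at most $(1-q')/(1-q)$. By Jensen's inequality, throughout this region,
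$$
\mathbb E[L_n^\alpha\mid\mathbf y]\le\exp\{-\alpha(n-M)(q'-q)\}.
$$
The ratio $q'/q$ grows exponentially in $c^2$, while $s\ell\asymp nqc^2$. Thus $(n-M)(q'-q)/(s\ell)\to\infty$ in probability. By Markov's inequality and (8), the region has posterior probability $o_P(1)$.

*Step 3: the region $V\le v+\delta$.* Let $\mathcal G$ be generated by $\mathbf y$ and the covariates in $S$. Bound the censored factors by one and integrate out the other covariates. The Gaussian integral gives
$$
\mathbb E[L_n^\alpha\mid\mathcal G]\le\Big(\frac{\sigma^{1-\alpha}}{\sqrt{\alpha d}}\Big)^{M}\exp\Big\{-\frac1{2d}\sum_{i\in U}(y_i-X_i^\top\beta_S)^2\Big\}.
$$
Since $\sigma$ and $d$ are bounded above, the prefactor is at most $e^{CM/d}$. By (7), uniformly in the region, the sum is at least
$$
M(\bar y-\bar X^\top\beta_S)^2=\frac{Mc^2}{v^2}\{v-a+o_P(1)\}^2.
$$
Moreover $v-a\ge v-\sqrt{v^2-1}>0$ and $c\to\infty$. Consequently, uniformly in the region,
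$$
\mathbb E[L_n^\alpha\mid\mathcal G]\le\exp\{-(1-o_P(1))\,\eta s\ell F\}. \tag{12}
$$

Let $T(\beta)=\{j\in S:|\beta_j|>\delta/\sqrt s\}$. If $\|\beta\|^2\le v+1$, at most $(v+1)s/\delta^2$ coordinates exceed this level. The prior is exchangeable, so for each $T\subseteq S$,
$$
\pi\big(V\le v+\delta,\ T(\beta)=T\big)\le\Big\{\frac{(v+1)s}{\delta^2p}\Big\}^{|T|}.
$$
Summing over $T$ gives
$$
\int_{V\le v+\delta}e^{|T(\beta)|\ell}\,d\pi\le\{1+(v+1)/\delta^2\}^s=e^{o(s\ell)}.
$$
By (12), the integral of $L_n^\alpha$ over the part of the region where $\eta F+|T(\beta)|/s>J^*+\delta$ has conditional mean at most $\exp\{-s\ell(J^*+\delta-o_P(1))\}$. Together with (8) and Step 2, this shows that for each $\delta\in(0,1]$ the posterior concentrates on
$$
\mathcal A_\delta=\{V\le v+\delta,\ \ \eta F+|T(\beta)|/s\le J^*+\delta\}.
$$

*Step 4: the geometry of $\mathcal A_\delta$.* We show that for small $\delta$, uniformly in $n$, every point of $\mathcal A_\delta$ satisfies the conclusions with $T=T(\beta)$. Otherwise there is a sequence of counterexamples with $\delta\to0$. Pass to a subsequence along which $\omega_T\to\omega$, $\|\beta_T\|^2\to B$, and $a,\rho,\sigma,d$ converge. We keep the same symbols for their limits.

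Since $J^*\le J(T)$, we have $F\le G(\omega_T)+\delta/\eta$. Also $\|\beta_{S\setminus T}\|\le\delta$. The limits therefore satisfy
$$
(v-a)^2\le G(\omega)\,d,\qquad a\le\sqrt{B\omega}<v,\qquad B+\rho^2+\sigma^2\le v. \tag{13}
$$

For fixed variance, $B\le r^2$ and $d\le v_\alpha-B$. On $[0,r]$, the derivative of $t\mapsto(v-t\sqrt\omega)^2/(v_\alpha-t^2)$ has the sign of $tv-v_\alpha\sqrt\omega$. This function has the unique minimizer $t=\gamma(\omega)\sqrt\omega$, and its minimum is $G(\omega)$. So (13) forces
$$
B=\gamma(\omega)^2\omega,\qquad a=\gamma(\omega)\omega,\qquad B+\rho^2=r^2.
$$

For free variance, $d\le(v-B)/\alpha$ and
$$
(v-\sqrt{B\omega})^2=(v-\omega)(v-B)+v(\sqrt B-\sqrt\omega)^2.
$$
So (13) forces $B=a=\omega$ and $\alpha\rho^2+\sigma^2=v-B$. This implies $B+\rho^2+\sigma^2=v$, and also $\rho=0$ when $\alpha<1$.

In both cases $\|\beta_S-\gamma(\omega_T)\beta_{0,T}\|^2\to B-2\gamma(\omega)a+\gamma(\omega)^2\omega=0$ and $V\to v$. Also $F\to G(\omega)$, which gives $J(T)\le J^*+o(1)$. This contradicts the choice of the sequence. ∎

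**Proof of Corollary 2.1.** Put $f=|T|/s$, so that $\omega_T=fr^2$. For fixed variance, with $f_0=v^2/v_\alpha^2$,
$$
J=\begin{cases}\eta v^2/v_\alpha+(1-\kappa)f,&0\le f\le f_0,\\ \eta\alpha(v-r^2\sqrt f)^2+f,&f_0\le f\le1.\end{cases}
$$
The second expression is a strictly convex quadratic in $\sqrt f$, with vertex $\alpha\kappa v/(1+\alpha\kappa r^2)$. The vertex increases with $\kappa$. It equals $\sqrt{f_0}$ at $\kappa=1$ and equals $1$ at $\kappa=1/\alpha$. For $\kappa\neq1$, the continuous function $J$ therefore has the unique minimizer $f=z^2$.

If $\kappa<1$, Theorem 3 gives $\|\beta_S\|\to0$ and $\|\beta\|\to r$. If $\kappa>1$, then $\gamma=1/z$ at the minimizer, so $\|\beta_S\|\to r$ and $\|\beta_{S^c}\|\to0$. In both cases $\beta^\top\beta_0\to zr^2$, which proves (a). For free variance, $J=\eta\alpha v+(1-\alpha\kappa)f$, and (b) follows. ∎

**Proof of Corollary 2.2.** By Theorem 3, $\|\beta-\beta_0\|^2=r^2-\omega_T+o(1)$ for a set with $J(T)\le J(S)+o(1)$. This inequality implies $\eta\alpha(r^2-\omega_T)\le1+o(1)$. ∎

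### A.1 Lemmas

**Lemma 1.** *Let $\theta\in\mathbb R^p$ and $\delta\in(0,1]$. Let $k\ge1$ be an integer with $\|\theta\|_0\le k\le p$. Then*
$$
\pi_{HS}(\|\beta-\theta\|\le\delta)\ge\frac\delta{51p}\Big(\frac kp\Big)^{\|\theta\|_0}\Big\{66\Big(1+\frac{4\|\theta\|^2}{\delta^2}\Big)\Big\}^{-k}.
$$

*Proof.* By Theorem 1 of Carvalho et al. (2010), the density of $\beta_j$ given $\tau=1$ lies between $\frac{K_0}2\log(1+4/x^2)$ and $K_0\log(1+2/x^2)$, where $K_0=(2\pi^3)^{-1/2}$. The density given $\tau$ therefore lies between $\tau/\{4(4\tau^2+x^2)\}$ and $\tau/(2x^2)$.

Let $u=\delta/(2\sqrt k)$ and $\tau_0=ku/(2p)$. The interval $[\tau_0/2,\tau_0]$ has prior probability at least $\delta/(8\pi p)$. Condition on a value of $\tau$ in it.

Each coordinate exceeds $u$ in magnitude with probability at most $\tau/u\le k/(2p)$. So with probability at least $e^{-k}$, no coordinate outside the support of $\theta$ does. Given this event, the sum of their squares has mean at most $2p\tau u\le\delta^2/4$. It is thus at most $\delta^2/2$ with probability at least $1/2$.

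For $j$ in the support, $|\beta_j-\theta_j|\le u$ has probability at least $k/\{24p(1+\theta_j^2/u^2)\}$. On these events the support contributes squared error at most $\delta^2/4$. The arithmetic–geometric mean inequality gives $\prod_j(1+\theta_j^2/u^2)\le(1+4\|\theta\|^2/\delta^2)^k$. Multiply the bounds, using $16\pi<51$ and $24e<66$. ∎

**Lemma 2.** *The following hold.*

*(i) If $Y\sim N(0,V)$ and $c\ge0$, then $\mathbb E[(Y-c)^2\mid Y>c]\le V$.*

*(ii) For $\ell\ge0$, $\mathbb E(g^2-2\ell)_+\le2e^{-\ell}$.*

*(iii) For $t\ge0$, the function $h(t)=\phi(t)/\Phi(-t)$ satisfies $0<h'(t)<1$ and $h(t)\ge\max\{t,(1+t)/3\}$.*

*(iv) For all $t$, $\phi(t)^2\le\Phi(t)\Phi(-t)$.*

*(v) For all $t$, $-\log\Phi(-t)\le C\,\mathbb E[(1+(t+g)^2)\mathbf 1_{\{t+g>0\}}]$, with $C$ universal.*

*Proof.* For (i), the overshoot has a half-normal density multiplied by a decreasing function. For (ii), integrate $\mathbb P(g^2>t)\le e^{-t/2}$. For (iii), use $h(t)=\mathbb E[g\mid g>t]>t$, the identity $h'=h(h-t)=1-\operatorname{Var}(g\mid g>t)$, and $h(0)>1/2$. For (iv), apply Cauchy–Schwarz to $\phi(t)=\operatorname{Cov}(g,\mathbf 1_{\{g>t\}})$. For (v), the ratio of the left side to the expectation is continuous, and it stays bounded as $t\to\pm\infty$. ∎
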